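\documentclass[10pt]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for proximal observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Bako, Nadri, Andrieu and Zhang for proximal observers, a family of state estimators whose measurement update minimizes a convex and possibly nonsmooth cost. We show that the theorem follows, under its original assumptions, from the expansion of a single square. The point is to measure the error before the update rather than after it. The squared weighted norm of the prediction error is then a Lyapunov function for every admissible loss, and it replaces the loss-dependent, possibly discontinuous function of the original proof. The same inequality gives uniform global asymptotic stability and a direct passage from observability to convergence. It also covers the component-wise and nonlinear versions of the theorem.
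\end{abstract}

\section{Introduction}
A state estimator fed by faulty or attacked sensors must cope with measurement errors that are rare but of any size. This is the problem of \textit{secure state estimation} \cite{Fawzi14}. Bako, Nadri, Andrieu and Zhang \cite{Bako24} address it with \textit{proximal observers}, which keep the prediction step of the Kalman filter and allow a general convex loss, such as the $\ell_1$ norm, in the update step. Their main result \cite[Thm 2]{Bako24} states that, for a linear time-varying system without noise, the estimation error tends to zero under a Lyapunov-type inequality and an observability-type condition. The only earlier proof known to us is theirs. It studies the error after the update, which obeys an implicit recursion, by means of a Lyapunov function built from a quadratic form, the loss and a subgradient of the loss.

Three lines of earlier work bear on the argument given here. The first is the analysis of the proximal point method, where it is classical that a step lowers the squared distance to a minimizer by at least the squared step length \cite{Rockafellar76}, and by a further term involving the objective \cite{Guler91,Chen93}. Our first inequality is an instance of this estimate. The second is the stability theory of the Kalman filter, where the error weighted by the inverse covariance is a standard Lyapunov function \cite{Deyst68,Reif99}; see \cite{Rawlings26} for a recent account of its scope. The third combines proximal-type steps with a dynamical model. Hall and Willett \cite{Hall13} bound the regret of dynamic mirror descent by telescoping a divergence evaluated after the model has been applied, which is also where we evaluate ours. Gharbi, Gharesifard and Ebenbauer \cite{Gharbi20} use a Bregman distance as a Lyapunov function for moving horizon estimation. The regret bound of \cite{Hall13} requires a nonexpansive prediction map and the stability theorem of \cite{Gharbi20} a strictly contractive one, whereas in \cite{Bako24} the prediction may enlarge the error.

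The present paper observes that the hypotheses of \cite{Bako24} are exactly suited to the \emph{prediction error}. The update lowers the squared weighted error by at least twice the loss plus the squared weighted correction. The Lyapunov-type hypothesis says that the next prediction raises it by at most twice that same loss. From one prediction to the next, the loss therefore cancels, and a quadratic form decreases. No Lyapunov function has to be constructed, and the implicit recursion is only read in the direction in which it is explicit.

\subsection{Outline of the paper}
Section \ref{sec:problem} describes the system and the observer. The theorem and its complete proof are in Section \ref{subsec:linear}, and Section \ref{subsec:comparison} compares this proof with the original one. Section \ref{sec:consequences}, on which the theorem does not depend, draws further consequences from the same inequality. No result of \cite{Bako24} is used in any proof.

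\subsection{Notation}
We write $\R_+=[0,\infty)$, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The symbol $\preceq$ is the semidefinite order on symmetric matrices. A function is positive definite if it vanishes at $0$ and is positive elsewhere.

\subsection{Mathematical preliminaries}
Let $h:\R^n\to\R$ be convex. We write $\xi\in\partial h(e)$ when $h(z)\geq h(e)+\xi^\top(z-e)$ for all $z$. For $p\in\R^n$ and $W$ symmetric positive definite, the function $e\mapsto\frac12\|W^{-1}(e-p)\|^2+h(e)$ is strongly convex and so has a unique minimizer $e$. This minimizer satisfies the usual optimality condition (see, e.g., \cite[Chap. 6]{Beck17})
\begin{equation}\label{eq:optimality}
p=e+W^2\xi,\qquad \xi\in\partial h(e).
\end{equation}
Indeed, put $\xi=W^{-2}(p-e)$. Comparing the values at $e$ and at $e+\theta(z-e)$ for $0<\theta\leq 1$ gives $0\leq\theta[h(z)-h(e)-\xi^\top(z-e)]+O(\theta^2)$. Now divide by $\theta$ and let $\theta\to0$.

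\section{State estimation problem}\label{sec:problem}
The system to be observed is
\begin{equation}\label{eq:system}
x_{t+1}=f_t(x_t)+w_t,\qquad y_t=C_tx_t+v_t,\qquad t\geq0,
\end{equation}
with state $x_t\in\R^n$ and output $y_t\in\R^{n_y}$. Starting from any $\hat x_0$, the proximal observer computes, for $t\geq1$,
\begin{align}
\hat x_{t|t-1}&=f_{t-1}(\hat x_{t-1}),\label{eq:prediction}\\
\hat x_t&=\argmin_{z\in\R^n}\Big[\tfrac12\big\|W_t^{-1}(z-\hat x_{t|t-1})\big\|^2+\psi\big(V_t^{-1}(y_t-C_tz)\big)\Big].\label{eq:update}
\end{align}
The weights $W_t$ and $V_t$ are symmetric positive definite, and the loss $\psi:\R^{n_y}\to\R_+$ is convex.

\smallskip\noindent\textbf{Problem.}
As in the convergence theorems of \cite{Bako24}, we take $w_t=0$ and $v_t=0$ throughout, and ask whether $x_t-\hat x_t\to0$ for all $x_0$ and $\hat x_0$.

\section{Convergence of proximal observers}
Define the estimation error,\footnote{The error has the opposite sign in \cite{Bako24}. This affects neither the assumptions nor the conclusion. With the present sign, \eqref{eq:error} holds whether or not $\psi$ is even.} the prediction error and the loss as a function of the error by
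\[
e_t=x_t-\hat x_t,\qquad p_t=x_t-\hat x_{t|t-1},\qquad \tilde g_t(e)=\psi(V_t^{-1}C_te).
\]
Putting $z=x_t-e$ turns the cost in \eqref{eq:update} into $\frac12\|W_t^{-1}(e-p_t)\|^2+\tilde g_t(e)$, so that \eqref{eq:optimality} reads
\begin{equation}\label{eq:error}
p_t=e_t+W_t^2\xi_t,\qquad \xi_t\in\partial\tilde g_t(e_t),\qquad t\geq1.
\end{equation}
Here $W_t^2\xi_t=\hat x_t-\hat x_{t|t-1}$ is simply the correction made by the update.

\subsection{Stability analysis: linear case}\label{subsec:linear}
Let $f_t(x)=A_tx+B_tu_t$, so that $p_{t+1}=A_te_t$. The assumptions of \cite{Bako24} involve a horizon $T$ and the two quantities
\begin{align}
D_{t+1}(e)&=\|W_{t+1}^{-1}A_te\|^2-\|W_t^{-1}e\|^2-2\tilde g_t(e),\label{eq:D}\\
\Sigma_{t+T}(e)&=\sum_{k=t}^{t+T-1}\|W_k\xi_k\|^2.\label{eq:Sigma}
\end{align}
The sum is taken along a solution of $e_k=A_{k-1}e_{k-1}-W_k^2\xi_k$, $\xi_k\in\partial\tilde g_k(e_k)$, with $e_t=e$. By \eqref{eq:error}, the error of the observer is such a solution (see also Remark \ref{rem:reading}).

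\smallskip\noindent\textbf{Assumptions.}
\begin{enumerate}[label=\textbf{A.\arabic*},itemsep=1pt,topsep=2pt]
\item\label{A:loss} $\psi$ is convex, continuous and positive definite.
\item\label{A:weights} $a_wI\preceq W_t\preceq b_wI$ and $a_vI\preceq V_t\preceq b_vI$ for all $t$, with positive constants $a_w,b_w,a_v,b_v$.
\item\label{A:D} The sequences $\{A_t\}$ and $\{C_t\}$ are bounded, and $D_{t+1}(e)\leq0$ for all $t\geq0$ and $e\in\R^n$.
\item\label{A:Sigma} For some $T$ and some nondecreasing positive definite $\alpha_0:\R_+\to\R_+$, we have $\Sigma_{t+T}(e)\geq\alpha_0(\|e\|)$ for all $t\geq0$ and $e\in\R^n$.\footnote{Using another norm of $e$ here only rescales the argument of $\alpha_0$.}
\end{enumerate}

\begin{thm}[{\cite[Thm 2]{Bako24}}]\label{thm:main}
Let $f_t(x)=A_tx+B_tu_t$, $w_t=0$ and $v_t=0$, and suppose that \ref{A:loss}--\ref{A:Sigma} hold. Then the error of the observer \eqref{eq:prediction}--\eqref{eq:update} satisfies $e_t\to0$ for all $x_0$ and $\hat x_0$.
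\end{thm}

\begin{proof}
For $t\geq1$ let $J_t=\|W_t^{-1}p_t\|^2$. Since $\xi_t\in\partial\tilde g_t(e_t)$ and $\tilde g_t(0)=0$, we have $\xi_t^\top e_t\geq\tilde g_t(e_t)$. Using in turn \eqref{eq:error}, this inequality and \ref{A:D}, we get
\begin{equation}\label{eq:key}
\begin{aligned}
J_t&=\|W_t^{-1}e_t\|^2+2\xi_t^\top e_t+\|W_t\xi_t\|^2\\
&\geq\|W_t^{-1}e_t\|^2+2\tilde g_t(e_t)+\|W_t\xi_t\|^2\\
&\geq J_{t+1}+\|W_t\xi_t\|^2.
\end{aligned}
\end{equation}
Thus $J_t$ decreases to a finite limit, and by \ref{A:Sigma}
\begin{equation}\label{eq:window}
\alpha_0(\|e_t\|)\leq\sum_{k=t}^{t+T-1}\|W_k\xi_k\|^2\leq J_t-J_{t+T}\longrightarrow0.
\end{equation}
Given $\delta>0$, we therefore have $\alpha_0(\|e_t\|)<\alpha_0(\delta)$, and hence $\|e_t\|<\delta$, for all large $t$.
\end{proof}

\begin{rem}\label{rem:reading}
When $\tilde g_t$ is not differentiable at $e$, the first term of \eqref{eq:Sigma} is not determined by $e$. Like the proof in \cite{Bako24}, ours applies \ref{A:Sigma} only to the subgradients that the observer produces. It would not be enough to require \ref{A:Sigma} for \emph{some} choice of the first subgradient. For instance, let $n=2$, $A_t=W_t=I$, $C_t=(1\;\;0)$, $V_t=1$ and $\psi=|\cdot|$. Then \ref{A:loss}--\ref{A:D} hold and every $e$ admits a subgradient of norm $1$, yet the second coordinate of the error never changes.
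\end{rem}

\subsection{Comparison with the original proof}\label{subsec:comparison}
In \cite{Bako24}, a preliminary lemma shows that the implicit equation for $\xi_t$ is well posed. The proof then computes the increment of $\|W_t^{-1}e_t\|^2$, which can be positive. It eliminates a cross term by the subgradient inequality, and regroups the terms at times $t$ and $t-1$ into the increment of
\[
G_t=\|W_t^{-1}e_t\|^2+2\tilde g_t(e_t)+\|W_t\xi_t\|^2.
\]
It ends with a contradiction along a subsequence of times at least $T$ apart.

The two proofs share the optimality condition, the subgradient inequality and the summation over a window. They differ in where the cycle of prediction and update is cut. From $e_{t-1}$ to $e_t$, the prediction may add $2\tilde g_{t-1}(e_{t-1})$ while the update removes $2\tilde g_t(e_t)$. These terms do not match, so the loss has to be stored in the Lyapunov function. From $p_t$ to $p_{t+1}$, both terms equal $2\tilde g_t(e_t)$ and they cancel. The quantity $G_t$ survives only as the middle line of \eqref{eq:key}. The lemma, the increment calculation, the regrouping and the subsequence are no longer needed.

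The Lyapunov function is itself simpler. In the scalar case $W_t=V_t=C_t=1$, $\psi=|\cdot|$, one has $G_t=(|e_t|+1)^2$ whenever $e_t\neq0$, which does not become small with the error. In contrast, $J_t$ is the same quadratic form for every loss. This gives Corollary \ref{cor:uniform} below, which strengthens the conclusion of the theorem.

\section{Some consequences}\label{sec:consequences}
The dynamics are linear except in Section \ref{subsec:nonlinear}. The derivation of \eqref{eq:key} did not use \ref{A:Sigma}, so \ref{A:loss}--\ref{A:D} already imply
\begin{equation}\label{eq:byproducts}
\|W_t^{-1}e_t\|^2\leq J_t\leq J_{s+1}\quad(t>s\geq0),\qquad W_t\xi_t\to0.
\end{equation}

\subsection{Uniform stability}
\begin{cor}[Uniform global asymptotic stability]\label{cor:uniform}
In the setting of Theorem \ref{thm:main}, let $c=\sup_t\|A_t\|/a_w$. Then, for all $t>s\geq0$ and $\delta>0$,
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
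\item $\|e_t\|\leq cb_w\|e_s\|$;
\item $\|e_t\|\leq cb_w\delta$ as soon as $t-s-1>Tc^2\|e_s\|^2/\alpha_0(\delta)$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $J_{s+1}=\|W_{s+1}^{-1}A_se_s\|^2\leq c^2\|e_s\|^2$, so (a) follows from \eqref{eq:byproducts}. Summing \eqref{eq:window} gives $\sum_{k>s}\alpha_0(\|e_k\|)\leq TJ_{s+1}\leq Tc^2\|e_s\|^2$. Under the condition in (b), some $k$ with $s<k<t$ must then satisfy $\|e_k\|<\delta$. Apply (a) from time $k$.
\end{proof}

\subsection{Convergence under uniform observability}
In \cite{Bako24}, uniformly completely observable systems are handled by a separate lemma, which derives \ref{A:Sigma} from observability \cite[Lemma 3]{Bako24}. If only convergence is wanted, that step can be bypassed. We need just the lower bound in the definition of observability used there.

\begin{prop}
Suppose that \ref{A:loss}--\ref{A:D} hold. Suppose also that there are a horizon $T$ and a nondecreasing positive definite function $\underline\alpha$ such that, for all $t$, every solution of $z_{k+1}=A_kz_k$, $k\geq t$, satisfies
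\[
\sum_{k=t}^{t+T}\tilde g_k(z_k)\geq\underline\alpha(\|z_t\|).
\]
Then $e_t\to0$.
\end{prop}

\begin{proof}
By \eqref{eq:byproducts}, $0\leq\tilde g_t(e_t)\leq\xi_t^\top e_t\leq\|W_t\xi_t\|\sqrt{J_1}\to0$. For each $t$, take the solution with $z_t=e_t$ and put $r_{t,j}=z_{t+j}-e_{t+j}$. Then $r_{t,0}=0$ and
\[
r_{t,j}=A_{t+j-1}r_{t,j-1}+W_{t+j}^2\xi_{t+j}.
\]
Since $A_t$ and $W_t$ are bounded, induction on $j$ shows that $r_{t,j}\to0$ as $t\to\infty$. Since $V_t^{-1}C_t$ is bounded and $\psi$ is continuous, $\tilde g_{t+j}(r_{t,j})\to0$ as well. The hypothesis applied to the solution $z_k/2$, followed by convexity, gives
\[
\underline\alpha\big(\tfrac12\|e_t\|\big)\leq\frac12\sum_{j=0}^{T}\big[\tilde g_{t+j}(e_{t+j})+\tilde g_{t+j}(r_{t,j})\big]\longrightarrow0,
\]
and so $e_t\to0$.
\end{proof}

\subsection{Component-wise measurement update}
The component-wise observer of \cite{Bako24} processes the $n_y$ sensors one at a time. If each scalar update is counted as a time step, it is the observer \eqref{eq:prediction}--\eqref{eq:update} for a single-output system whose state matrix is $I$ between two sensors of the same sample. On that time scale, \cite[Thm 5]{Bako24} imposes the sign condition in \ref{A:D} only on sums over blocks of $n_y$ steps. This is the case $m=n_y$ of the next statement.

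\begin{prop}
Theorem \ref{thm:main} remains true if the inequality in \ref{A:D} is replaced by the following condition: for some $m\geq1$ and all $j\geq1$, the error satisfies $\sum_{k=jm}^{(j+1)m-1}D_{k+1}(e_k)\leq0$.
\end{prop}

\begin{proof}
By \eqref{eq:D}, the first two lines of \eqref{eq:key} say that $\|W_k\xi_k\|^2\leq J_k-J_{k+1}+D_{k+1}(e_k)$. Summing over whole blocks gives $\sum_{k\geq m}\|W_k\xi_k\|^2\leq J_m$. The sum in \eqref{eq:window} thus still tends to zero, and \ref{A:Sigma} gives $e_t\to0$ as before.
\end{proof}

\subsection{Convergence in the nonlinear case}\label{subsec:nonlinear}
Relation \eqref{eq:error} holds for any maps $f_t$, with $p_{t+1}=f_t(x_t)-f_t(\hat x_t)$.

\begin{thm}[Nonlinear dynamics]\label{thm:nonlinear}
Let the maps $f_t$ be arbitrary and let \ref{A:loss} hold. Suppose that, for some $T$, some nondecreasing positive definite $\alpha_0$ and all $t\geq1$,
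\[
\big\|W_{t+1}^{-1}\big(f_t(x_t)-f_t(\hat x_t)\big)\big\|^2\leq\|W_t^{-1}e_t\|^2+2\tilde g_t(e_t),
\qquad
\sum_{k=t}^{t+T-1}\|W_k\xi_k\|^2\geq\alpha_0(\|e_t\|).
\]
Then $e_t\to0$.
\end{thm}

\begin{proof}
The two conditions are the last inequality of \eqref{eq:key} and the first inequality of \eqref{eq:window}. No other step in the proof of Theorem \ref{thm:main} uses linearity or \ref{A:weights}--\ref{A:Sigma}.
\end{proof}

This contains the nonlinear theorem of \cite[Section 3.6]{Bako24}. There, $f_t$ is $L_t$-Lipschitz (in the Euclidean norm), $W_t\succeq a_wI$, and $a_w^{-2}L_t^2\|e\|^2\leq\|W_t^{-1}e\|^2+2\tilde g_t(e)$ for all $e$. Together these give the first condition. The second is \ref{A:Sigma} for the nonlinear error dynamics, which is also assumed there.

\section{Conclusion}
The convergence theorem for proximal observers reduces to the inequality $J_{t+1}+\|W_t\xi_t\|^2\leq J_t$ for the squared weighted prediction error. The quadratic Lyapunov function familiar from the Kalman filter thus serves for every loss that satisfies the assumptions, smooth or not. All the results above concern the noise-free setting, and the behavior of these observers under impulsive noise is not addressed here.

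\end{document}
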